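# Sharp Bounds on the Number of Constraints in Optimality Conditions for a Nonsmooth Bilevel Semi-Infinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of Jennane, Kalmoun and Lafhim for partially calm bilevel semi-infinite programs with locally Lipschitz data attach multipliers to finitely many lower-level constraints. We ask how few constraints suffice, under the same qualification conditions and for a given calmness constant. With $n$ upper-level and $m$ lower-level variables, the worst case is exactly $(n+2)m$ when the solution map is inner semicompact. When it is inner semicontinuous, $\max\{(n+1)m,(n+2)(m-1)\}$ constraints suffice. This number is attained, except possibly when $m=2$ and $n\ge3$. If, in addition, the lower-level data have convex subdifferentials at the solution, the worst case is exactly $n+2m-1$.

**Keywords:** Bilevel programming, semi-infinite programming, optimality conditions, support of multipliers, Carathéodory's theorem.

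**2020 Mathematics Subject Classification:** 90C34, 90C46, 49J52, 52A35.

## 1. Introduction

This paper concerns the number of constraints that must carry a multiplier in necessary optimality conditions for the bilevel program

$$\min_{x,y}F(x,y)\quad\text{s.t. } y\in S(x),\tag{1}$$

in which $S(x)$ is the solution set of

$$\min_y f(x,y)\quad\text{s.t. } g_t(x,y)\le0\ \ \forall t\in T.\tag{2}$$

Here $n,m\ge1$, the index set $T$ is arbitrary, and $F,f,g_t:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are locally Lipschitz.

For a single-level semi-infinite program in $d$ variables, Carathéodory's theorem reduces any KKT system to at most $d$ constraints. Such reductions go back to John [9] and are a basic tool of the subject; see [2, 7]. For bilevel programs, Ye and Zhu [13] derived optimality conditions from the value function and partial calmness. Dempe, Dutta and Mordukhovich [5] gave versions with basic subdifferentials and $n+1$ lower-level multiplier vectors; see [1, 10] for later developments. Infinitely many constraints were treated in [6] for convex lower levels, and value functions of nonconvex semi-infinite programs were studied in [3].

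Jennane, Kalmoun and Lafhim [8] obtained optimality conditions for (1)–(2) without convexity. Their systems contain $n+2$ finitely supported multiplier vectors. Applying Carathéodory's theorem to each leaves at most $(n+2)(n+m)$ constraints. We know of no earlier sharp bound on the union of these supports.

Under the hypotheses of [8], and for a given calmness constant $\rho$, we prove that the worst-case number of constraints is as follows.

| Optimality system in [8] | Number of constraints |
|---|---|
| Theorem 6.1 ($S$ inner semicompact) | $(n+2)m$ |
| Theorem 6.2 ($S$ inner semicontinuous), unless $m=2$ and $n\ge3$ | $\max\{(n+1)m,\ (n+2)(m-1)\}$ |
| Corollary 6.3 ($S$ inner semicontinuous, strictly differentiable data) | $n+2m-1$ |

In the excluded case we show only that the number lies between $n+3$ and $2n+2$. Thus neither of the two main theorems of [8] admits a reduction to $O(n+m)$ constraints. Our examples show that this remains true when $\rho$ may be chosen freely.

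The first upper bound is a count of basic variables in a linear system. The second is the main difficulty. All multipliers then belong to one point and can share constraints, but they may use different subgradients of a shared constraint, and these cannot be averaged.

Section 2 collects the tools, and Section 3 rewrites the optimality conditions as a linear system. The upper bounds are proved in Sections 4 and 5. Section 6 contains the examples that attain them.

## 2. Preliminaries

We write $p=(x,y)$, and $c=(c^x,c^y)$ for vectors of $\mathbb R^n\times\mathbb R^m$. The symbols $\partial$, $N$ and $\widehat N$ denote the basic subdifferential, the basic normal cone and the Fréchet normal cone. The basic subdifferential of a minimum of finitely many linear functions is contained in the set of their gradients.

Let $G(x)$ and $V(x)$ be the feasible set and the optimal value of (2). A *family* at $p\in\operatorname{gph}G$ is a finite collection $X=(c_t)_{t\in I}$ with $g_t(p)=0$ and $c_t\in\partial g_t(p)$ for $t\in I$. It contains only one vector for each index. Let $\operatorname{cone}X$ be the set of its nonnegative combinations, and let $K(p)$ be the union of these cones over all families at $p$. The qualification conditions of [8] read

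$$\begin{aligned}
&\text{(LCQ)}&&N(p;\operatorname{gph}G)\subset K(p),\\
&\text{(RCQ)}&&N(p;\operatorname{gph}G)=\widehat N(p;\operatorname{gph}G)=K(p),\\
&\text{(Q)}&&c\in K(p),\ c^y=0\ \Longrightarrow\ c=0.
\end{aligned}$$

Condition (Q) is the pointwise form of (25) and (26) in [8].

We use two classical facts; see [4]. A nonnegative combination of vectors is a nonnegative combination of linearly independent ones among them (Carathéodory). A set that positively spans an $l$-dimensional space has a subset of at most $2l$ elements that does so (Steinitz). Vectors are *positively dependent* if a nontrivial nonnegative combination of them vanishes.

The next lemma is a variant of classical several-point forms of Carathéodory's theorem; see [11] for results of this kind. We include a proof.

**Lemma 2.1.** *Let $m,\nu\ge2$, and let $v_1,\dots,v_\nu$ lie in the cone generated by a finite collection $X$ in $\mathbb R^m$. Then they all lie in the cone generated by at most $\max\{\nu(m-1),2m\}$ members of $X$. If $X$ is positively independent, $\nu(m-1)$ members suffice.*

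**Proof.** Suppose first that $X$ is positively independent. Discard the zero $v_i$, and rescale the remaining ones and the members of $X$ so that they lie in an affine hyperplane missing the origin. Then $v_i\in P=\operatorname{co}X$. Each relative boundary point of $P$ is a convex combination of at most $m-1$ members.

If at most one distinct $v_i$ remains, then $m\le\nu(m-1)$ members suffice. Otherwise let $v_1\ne v_2$. Take the endpoints of the chord of $P$ through $v_1$ and $v_2$. For each further $v_i\neq v_1$, take the point at which the ray from $v_1$ through $v_i$ leaves $P$. These are at most $\nu$ relative boundary points, and their convex hull contains every $v_i$.

In general, let $L$ be the lineality space of $\operatorname{cone}X$ and let $l=\dim L$. At most $2l$ members generate $L$, and the members outside $L$ are positively independent modulo $L$. If $m-l\ge2$, the first part, applied in $\mathbb R^m/L$, gives the total $2l+\nu(m-l-1)\le\nu(m-1)$. If $m-l\le1$, then $2l+(m-l)\le2m$ members suffice. □

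**Lemma 2.2.** *Let $X\subset\mathbb R^n\times\mathbb R^m$ be finite, and assume that $K=\operatorname{cone}X$ meets $\mathbb R^n\times\{0\}$ only at $0$. If*

$$b_0+w_0=b_1+w_1\in\mathbb R^n\times\{0\}$$

*has a solution $w_0,w_1\in K$, then it has one in the cone generated by at most $n+2m-1$ members of $X$.*

**Proof.** Put $e=b_1-b_0$ and $L=K\cap(-K)$. The map $c\mapsto c^y$ is injective on $L$, so $\dim L\le m$. If $e\in L$, then $e$ is a nonnegative combination of at most $m$ members. Choose $w_1$ with $w_1^y=-b_1^y$ using at most $m$ members, and put $w_0=w_1+e$. This uses at most $2m\le n+2m-1$ members.

Otherwise, by symmetry, we may assume $e\notin K$. Consider the linear program

$$\max\lambda\quad\text{s.t.}\quad w,w_1\in K,\quad w_1^y=-b_1^y,\quad w-w_1=\lambda e,\quad\lambda\ge0.$$

Its variables are $\lambda$ and the coefficients of $w$ and $w_1$, and it has $n+2m$ equations. The value $\lambda=1$ is feasible. Every recession direction has $w_1=0$, so an unbounded objective would give $e\in K$.

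Hence there is an optimal basic solution. It has $\lambda\ge1$, and therefore at most $n+2m-1$ other positive variables. Take $w_0=w_1+e$, which lies on the segment $[w_1,w]$. □

## 3. The optimality system and its reformulation

From now on $\bar p=(\bar x,\bar y)$ is an optimal solution of (1), and (1) is partially calm at $\bar p$ with constant $\rho>0$. This means that

$$F(p)-F(\bar p)+\rho\,\big(f(p)-V(x)\big)\ge0$$

whenever $p\in\operatorname{gph}G$ is near $\bar p$ and $f(p)-V(x)$ is small. The two sets of hypotheses in [8] are the following.

- **(H1)** $S$ is inner semicompact at $\bar x$, and (LCQ) and (Q) hold at $(\bar x,y)$ for every $y\in S(\bar x)$.
- **(H2)** $S$ is inner semicontinuous at $\bar p$, and (LCQ) and (Q) hold at $\bar p$.

Inner semicontinuity means that every sequence $x_j\to\bar x$ admits $y_j\in S(x_j)$ with $y_j\to\bar y$. Inner semicompactness means that every such sequence with $S(x_j)\ne\emptyset$ admits $y_j\in S(x_j)$ with a convergent subsequence.

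**Definition 3.1.** A *block* at $p$ with *base* $b$ is an identity

$$(u,0)=b+\sum_{t\in I}\gamma_tc_t,$$

where $(c_t)_{t\in I}$ is a family at $p$ and all $\gamma_t>0$. Its *value* is $u$ and its *support* is $I$. A *$\rho$-certificate* consists of

- an upper block at $\bar p$, with base $b_0\in\rho^{-1}\partial F(\bar p)+\partial f(\bar p)$ and value $u_0$;
- $k$ lower blocks, $1\le k\le n+1$, at points $(\bar x,y_s)$ with $y_s\in S(\bar x)$, with bases $b_s\in\partial f(\bar x,y_s)$ and values $u_s$;

such that $u_0\in\operatorname{co}\{u_1,\dots,u_k\}$. Its *support* is the union of the supports of its blocks, and its *size* is the cardinality of that union. It is *local* if $y_s=\bar y$ for all $s$.

Repeating a lower block does not change the size, so we could equally require $k=n+1$.

**Theorem 3.2** ([8, Theorems 6.1 and 6.2]). *Under (H1) there is a $\rho$-certificate. Under (H2) there is a local $\rho$-certificate.*

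In the printed system (41) of [8], the lower-level subgradients of $f$ and the complementarity conditions for $\gamma^s$ are written at $\bar p$. We read them at $(\bar x,y_s)$, which is what (44) and (45) in that proof give.

Fix a certificate with families $(c^s_t)_{t\in J_s}$, $s=0,\dots,k$. Associate with it the following system in unknowns $\sigma_s,\mu^s_t\ge0$:

$$\begin{aligned}
&\sum_{t\in J_0}\mu^0_t(c^0_t)^y=-b_0^y,\qquad
\sigma_sb_s^y+\sum_{t\in J_s}\mu^s_t(c^s_t)^y=0\quad(1\le s\le k),\\
&\sum_{s=1}^k\sigma_s=1,\qquad
\sum_{s=1}^k\Big(\sigma_sb_s+\sum_{t\in J_s}\mu^s_tc^s_t\Big)^x-\sum_{t\in J_0}\mu^0_t(c^0_t)^x=b_0^x.
\end{aligned}\tag{3}$$

The certificate gives a solution in which $\sigma$ is its vector of convex weights, $\mu^0=\gamma^0$ and $\mu^s=\sigma_s\gamma^s$. Conversely, every nonnegative solution gives a certificate. We divide block $s$ by $\sigma_s$ when $\sigma_s>0$. When $\sigma_s=0$, condition (Q) gives $\sum_t\mu^s_tc^s_t=0$, and we discard the block.

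Call a certificate *basic* if all its weights $\sigma_s$ are positive and the columns of its system (3) are linearly independent.

**Lemma 3.3.** *Suppose (Q) holds at the points of the lower blocks of a certificate. Then the certificate can be made basic by discarding lower blocks, passing to subfamilies and changing coefficients. A basic certificate with $k$ lower blocks satisfies*

$$\sum_{s=0}^k|J_s|\le n+m+1+k(m-1).\tag{4}$$

**Proof.** Take a nonnegative solution of (3) with the fewest positive entries. The corresponding columns are linearly independent. By (Q) and minimality, $\sigma_s=0$ implies $\mu^s=0$. The resulting certificate is therefore basic. The system of a basic certificate has $k+\sum_s|J_s|$ independent columns and $n+1+(k+1)m$ rows, which gives (4). □

## 4. Support estimates under inner semicompactness or convexity

Theorem 3.2 and Lemma 3.3, with $k\le n+1$, give the first bound.

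**Theorem 4.1.** *Under (H1) there is a $\rho$-certificate of size at most $(n+2)m$.*

The next result uses a condition that holds, in particular, for strictly differentiable data and for convex data:

- **(C)** The sets $\partial f(\bar p)$ and $\partial g_t(\bar p)$, $t\in T$, are convex.

**Theorem 4.2.** *Assume (C).*

(i) *Under (H2) there is a local $\rho$-certificate of size at most $n+2m-1$.*

(ii) *Under (H1), for every sufficiently large $\rho'$ there is a $\rho'$-certificate of size at most $(n+1)m$.*

(iii) *Under (H2), for every sufficiently large $\rho'$ there is a local $\rho'$-certificate of size at most $n+m$.*

**Proof.** By (C), terms at $\bar p$ with the same index can be merged, and $K(\bar p)$ is convex. The lower blocks of a local certificate can thus be averaged into one. Lemma 2.2 then gives (i).

For (ii), we first need a lower block at $\bar p$. Let $\varphi$ be the sum of $f$ and the indicator function of $\operatorname{gph}G$, so that $\bar y$ minimizes $\varphi(\bar x,\cdot)$. The parametric Fermat rule [12, Example 10.12] yields $(u_*,0)\in\partial\varphi(\bar p)$, provided $\partial^\infty\varphi(\bar p)$ contains no $(u,0)$ with $u\ne0$. By the sum rule and (LCQ),

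$$\partial^\infty\varphi(\bar p)\subset K(\bar p),\qquad \partial\varphi(\bar p)\subset\partial f(\bar p)+K(\bar p).$$

Hence (Q) and Carathéodory's theorem give a lower block

$$(u_*,0)=b_*+\sum_{t\in J_*}\gamma_tc_t\tag{5}$$

at $\bar p$ with linearly independent $c_t$.

Take a $\rho$-certificate, and write $b_0=\rho^{-1}a+b$ with $a\in\partial F(\bar p)$ and $b\in\partial f(\bar p)$. Consider the equation

$$b_0-b_*+\sum_{t\in J_*}\beta_tc_t+\sum_{t\in J_0}\mu^0_tc^0_t
=\sum_{s=1}^k\Big(\sigma_s\big(b_s-(u_*,0)\big)+\sum_{t\in J_s}\mu^s_tc^s_t\Big),\tag{6}$$

together with the requirement that each of the $k$ summands on the right have zero $y$-part. The $\beta_t$ are free, $\sigma,\mu\ge0$, and $\sigma$ is not normalized. The certificate solves this system with $\beta=-\gamma$.

Choose a solution with the fewest positive entries in $(\sigma,\mu)$. As in Lemma 3.3, discard the blocks with $\sigma_s=0$. Let $k$ now count the remaining blocks, and let $u_s$ be their values. The columns of $\beta$ and of the positive entries are linearly independent. In particular the vectors $u_s-u_*$ are independent, so $k\le n$. There are $n+m+km$ rows, so the number of indices in use, including $J_*$, is at most

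$$n+m+k(m-1)\le(n+1)m.$$

Add $\theta$ times (6) to (5). For every sufficiently small $\theta>0$ we obtain a block with base and value

$$\frac{\theta}{\rho}\,a+(1-\theta)b_*+\theta b,\qquad \Big(1-\theta\sum_s\sigma_s\Big)u_*+\theta\sum_s\sigma_su_s.$$

Together with (5) and the $k$ lower blocks, it forms a $(\rho/\theta)$-certificate.

For (iii), take as (5) the averaged lower block of a local certificate, reduced to independent $c_t$. Then $u_*=u_0$, and the same argument applies with $k=0$. □

## 5. A support estimate under inner semicontinuity

We now drop (C).

**Theorem 5.1.** *Under (H2) there is a local $\rho$-certificate of size at most*

$$\max\{(n+1)m,\ (n+2)(m-1)\}.$$

**Proof.** Let $J$ be the support of a local certificate of least size, and suppose that

$$|J|>(n+1)m\quad\text{and}\quad|J|>(n+2)(m-1).\tag{7}$$

Call a local certificate *admissible* if its support is contained in $J$. By minimality, every admissible certificate uses all of $J$.

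*Step 0: the case $m=1$.* By (4) and (7), the blocks of a basic admissible certificate have disjoint supports. Their members therefore form one family $X$. These members are nonzero, so their $y$-parts are nonzero by (Q).

If both signs occur among the $y$-parts, then (Q) puts all of $X$ on one line. Two members then suffice, contrary to (7).

Otherwise the numbers $b_1^y,\dots,b_k^y$ are all nonnegative or all nonpositive. Put $b=\sum_s\sigma_sb_s$, and choose $\lambda_s\ge0$ with $b_s^y=\lambda_sb^y$ and $\sum_s\sigma_s\lambda_s=1$. Lemma 2.2 gives $b_0+w_0=b+w\in\mathbb R^n\times\{0\}$ using at most $n+1$ members of $X$. The blocks $b_0+w_0$ and $b_s+\lambda_sw$ form a certificate, again contrary to (7).

Assume from now on that $m\ge2$.

*Step 1: every admissible certificate has $n+1$ lower blocks.* Otherwise Lemma 3.3 gives a basic admissible certificate with $k\le n$. By (4) and (7), $k=n$, the supports $J_s$ are disjoint, and $\sum_s|J_s|=(n+1)m+1$. The matrix of (3) is then square and nonsingular.

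The $m$ rows belonging to block $s$ have rank $m$, and $b_s^y$ is a combination of the $(c^s_t)^y$. Hence the latter vectors span $\mathbb R^m$. It follows that one block $r$ has $m+1$ members and all the others have $m$.

Fix $s\ne r$ and $t\in J_s$. Adjoin $c^s_t$ to the family of block $r$, and give the new unknown in (3) the value $\theta\ge0$. The old unknowns are affine functions of $\theta$, positive at $\theta=0$. Suppose one of them vanishes, and consider the first $\theta$ at which this happens.

- If some $\sigma_j$ vanishes, the resulting certificate loses the nonempty set $J_j\setminus\{t\}$.
- If none does, the multipliers of block $s$ are still positive. Indeed, they are fixed positive multiples of $\sigma_s$, or constants if $s=0$. So an index of another block is lost.

Both alternatives contradict the minimality of $J$. All the affine functions therefore have nonnegative slopes. The slopes of the $\sigma_j$ sum to zero, so they vanish. The rows of block $r$ and (Q) now show that $-c^s_t$ lies in the cone of the original family of block $r$.

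This holds for every $t\in J_s$. So the cone of the joint family of blocks $r$ and $s$ contains $L=\operatorname{span}\{c^s_t:t\in J_s\}$. From any member of block $r$, subtract the element of $L$ with the same $y$-part. By (Q) the difference is zero. The $m+1$ members of block $r$ thus lie in the $m$-dimensional space $L$, which contradicts the independence of their columns.

*Step 2: a replacement rule.* We claim the following.

**(R)** *Take a block with base $b$ in an admissible certificate, and extend its family to a family $X$ with indices in $J$. Replacing it by any block with base $b$ over a subfamily of $X$ gives an admissible certificate.*

Interpolate linearly between the old and the new coefficients. The set of parameters in $[0,1]$ for which $u_0\in\operatorname{co}\{u_1,\dots,u_{n+1}\}$ is closed and contains $0$. At any such parameter, Step 1 shows that $u_0$ is not in the convex hull of $n$ of these points. They are therefore affinely independent, and $u_0$ is interior to their simplex. The set is thus also relatively open, which proves (R).

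By (R) and Carathéodory's theorem, any block can be reduced to a subfamily with linearly independent $y$-parts. Call such a block *full* if it has $m$ members. We also obtain an exchange rule.

**(E)** *Let $Y$ be the family of a full block, and let $c\in\partial g_t(\bar p)$ with $t\in J$ outside its support. Then either $-c\in\operatorname{cone}Y$, or the block can be replaced by one that uses $c$ and a proper subfamily of $Y$.*

To see this, write $c^y=\sum_i\alpha_ic_i^y$ over $Y$. If all $\alpha_i\le0$, then (Q) gives $c=\sum_i\alpha_ic_i$. Otherwise give $c$ the coefficient $\theta$, replace $\gamma_i$ by $\gamma_i-\theta\alpha_i$, and increase $\theta$ until one of these vanishes.

*Step 3: an extremal certificate.* Say that blocks *agree* if they use the same subgradient at each common index. Let $\nu$ be the largest number of agreeing blocks in any admissible certificate. Choose such a certificate and $\nu$ such blocks so that the union $I$ of their supports is as small as possible. Their members form one family $X=(c_t)_{t\in I}$. We may assume that each of the $n+2$ blocks has independent $y$-parts.

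By (R), the $y$-parts of no proper subfamily of $X$ generate a cone containing the vectors $-b_s^y$ of all $\nu$ chosen blocks. So Lemma 2.1 bounds $|I|$ when $\nu\ge2$.

Every other block disagrees with $X$ at some index of $I$. Hence

$$|J|\le|I|+(n+2-\nu)(m-1),\tag{8}$$

and (7) gives $|I|\ge\nu(m-1)+1$. Call an index, or the corresponding member, *private* if only one block uses that index. If $|I|=\nu(m-1)+1$, equality holds in (8), and therefore:

**(P)** *Each unchosen block is full and has exactly one index in $I$. Its other $m-1$ indices are private.*

We need one more observation.

**(S)** *Let $Z$ be a positively dependent family of nonzero vectors, and let $Y$ be the family of a full block. Suppose they have exactly one common index $t$, and $-c\in\operatorname{cone}Y$ for every member $c$ of $Z$ with another index. Then all blocks over subfamilies of $Z$ can be rewritten, with unchanged values, so that they agree with each other and with $Y$.*

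Indeed, $\operatorname{cone}Y$ contains no line, so a positive dependence in $Z$ must involve its member with index $t$. Solving for that member shows that it belongs to $\operatorname{cone}Y$. Substitute this expression wherever the member occurs.

*Step 4: the contradiction.* If $\nu=2$, then $|I|\in\{2m-1,2m\}$. If $\nu=1$, then $|I|=m$. This leaves four cases.

*Case $\nu\ge3$.* Lemma 2.1 gives $|I|\le2m$. By (8),

$$|J|\le2m+(n-1)(m-1)\le(n+1)m,\tag{9}$$

contrary to (7).

*Case $\nu=2$ and $|I|=2m$.* The chosen blocks are full and have disjoint supports. By (E) and the minimality of $I$, their cones are negatives of each other. Hence the $y$-parts of $X$ form $m$ oppositely directed pairs on $m$ independent lines.

Fix a third block. Among the admissible certificates that differ from ours only in this block, choose one minimizing the number $j$ of indices at which the block disagrees with $X$. Then $j\le m$. Select $m-j$ pairs containing none of these indices. They can be adjoined to the family of the block, and their $y$-parts positively span a subspace $W$ of dimension $m-j$.

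Apply Carathéodory's theorem in $\mathbb R^m/W$, and then (R). The new block uses only these pairs and at most $j$ old members. By the minimality of $j$, those old members are exactly the $j$ disagreeing ones. Its support therefore lies in $I$, and (9) follows again.

*Case $\nu=2$ and $|I|=2m-1$.* Property (P) holds. By Lemma 2.1 and (Q), $X$ is positively dependent. Let $Y$ be the family of a third block, and let $t$ be its index in $I$.

Apply (E) to this block and a member $c$ of $X$ whose index is not $t$. An exchange cannot remove a private index, by the minimality of $J$. Nor can it remove $t$, because three blocks would then agree. Thus $-c\in\operatorname{cone}Y$ for all such $c$. Now (S), with $Z=X$, produces three agreeing blocks, a contradiction.

*Case $\nu=1$.* Property (P) holds. Any two of the $n+1\ge2$ unchosen blocks disagree, so they have the same index $t$ in $I$. Hence all blocks are full, all use $t$, and every other index is private.

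An exchange bringing a private member of one block into another would either lose a private index or make the two blocks agree. By (E), the negative of each private member therefore lies in the cone of every other block.

Take three blocks with families $Y_1,Y_2,Y_3$. Let $Z$ consist of $Y_1$ and one private member of $Y_2$. Then $Z$ is positively dependent, and (S) applies with $Y=Y_3$. It makes the first and third blocks agree, a contradiction. □

## 6. Sharpness of the estimates

In each example $\bar p=0$ is feasible, $F(0)=f(0)=V(0)=0$, and

$$F(x,y)+f(x,y)\ge V(x)\quad\text{on }\operatorname{gph}G.\tag{10}$$

Consequently $\bar p$ is a global solution of (1), and (1) is partially calm there with $\rho=1$. The index sets are finite; adding copies of the constraint $-1\le0$ makes them infinite without any other change.

Unless stated otherwise, $a_0=0$, and $a_1,\dots,a_{n+1}$ are the vertices of a full-dimensional simplex $\Delta\subset\mathbb R^n$ with $\sum_sa_s=0$. We write $\mathbf 1$ for a vector of ones.

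**Example 6.1** (inner semicompactness, polynomial data). Put $y_s=(2s,0,\dots,0)\in\mathbb R^m$ for $0\le s\le n+1$. Take the constraints

$$g_{s,i}^\pm=\pm(y-y_s)_i-\|y-y_s\|^2\quad(1\le i\le m),\qquad g_*=\prod_s\|y-y_s\|^2-\frac1{2m}.$$

At most one factor in the product is less than $1$. So $g_*\le0$ forces $\|y-y_s\|^2\le1/(2m)$ for some $s$. Since $\max_i|(y-y_s)_i|\ge\|y-y_s\|/\sqrt m$, the constraints $g^\pm_{s,i}\le0$ then force $y=y_s$.

Each $y_s$ is feasible, and exactly the $g^\pm_{s,i}$ are active there. Thus $G(x)=\{y_0,\dots,y_{n+1}\}$, and (H1) and (RCQ) hold.

By interpolation, choose polynomial maps $A:\mathbb R^m\to\mathbb R^n$ and $h:\mathbb R^m\to\mathbb R$ with

$$A(y_s)=a_s,\qquad h(y_s)=0,\qquad\nabla h(y_s)=\mathbf 1.$$

Choose $u^*\in\operatorname{int}\Delta$ outside the linear span of any $n-1$ of the $a_s$. Set

$$f=\langle A(y),x\rangle+h(y),\qquad F=\langle u^*-A(y),x\rangle-2h(y).$$

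Then $V(x)=\min_s\langle a_s,x\rangle\le\langle u^*,x\rangle$, which gives (10).

A lower block at $(0,y_s)$ has base $(a_s,\mathbf 1)$ and value $a_s$. It uses all $m$ constraints $g^-_{s,i}$. The upper block has base $(u^*/\rho,(1-2/\rho)\mathbf 1)$ and value $u^*/\rho$. For $\rho<2$ it uses all $m$ constraints $g^+_{0,i}$.

If $\rho\ge1$, then $u^*/\rho$ is not in the convex hull of any $n$ of $a_0,\dots,a_{n+1}$. If $\rho<1$, any convex representation of it uses at least $n$ of $a_1,\dots,a_{n+1}$. So every $1$-certificate has size at least $(n+2)m$. For every $\rho>0$, every $\rho$-certificate has size at least $(n+1)m$. □

**Example 6.2** (linear data). Write $y=(z,\eta)\in\mathbb R^{m-1}\times\mathbb R$. Take the constraints $\pm z_i\le0$ and $\langle a_s,x\rangle-\eta\le0$ for $1\le s\le n+1$. Let

$$f=\eta+\sum_iz_i,\qquad F=\eta-2\sum_iz_i.$$

Then $V(x)=\max_{s\ge1}\langle a_s,x\rangle\ge0$ and $S(x)=\{(0,V(x))\}$. Conditions (10), (H2), (RCQ) and (C) hold.

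In a $\rho$-certificate, let $d_s$ be the upper multiplier of $\langle a_s,x\rangle-\eta\le0$ minus the weighted mean of its lower multipliers. Then $\sum_sd_sa_s=0$ and $\sum_sd_s=1/\rho$. Hence $d_s=1/(\rho(n+1))$, and all these $n+1$ constraints are used.

Each lower block uses all the constraints $-z_i\le0$. For $\rho=1$, the upper block uses all the constraints $z_i\le0$. The size is therefore at least $n+2m-1$ for $\rho=1$, and at least $n+m$ for every $\rho>0$. □

The remaining examples use the familiar lifting of spheres to a paraboloid.

**Lemma 6.3.** *Let $d\ge3$. There are arbitrarily many groups, each consisting of $d-1$ linearly independent vectors in $\mathbb R^d$ with positive last coordinate, with the following property. For each group $s$, some $\ell_s\in\mathbb R^d$ is orthogonal to that group and has positive inner product with every vector of the other groups.*

**Proof.** Take disjoint closed unit balls in $\mathbb R^{d-2}$ with centers $z_s$. Choose $d-1$ affinely independent points $q$ on the boundary of each ball, and lift them to $v=(\|q\|^2,q,1)$. The expression $\|q-z_s\|^2-1$ is linear in $v$ and defines $\ell_s$. □

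**Example 6.4** (inner semicontinuity, linear constraints, $m\ge3$). Apply Lemma 6.3 in $\mathbb R^m$ to obtain groups $(v_t)_{t\in T_s}$ for $0\le s\le n+1$. Rescale so that $\langle\ell_0,v_t\rangle=1$ for $t\notin T_0$. Let $w_s$ be the mean of group $s$.

For $s\ge1$, the difference $w_s-w_1$ lies in $\ell_0^\perp$, which is the span of group $0$. Fix $M$ so large that each $Mw_0+w_s-w_1$ is a strictly positive combination of that group. Define

$$g_t=\langle a_s,x\rangle+\langle v_t,y\rangle\quad(t\in T_s),\qquad
f=\min_{s\ge1}\langle-w_s,y\rangle,\qquad F=\langle w_1-Mw_0,y\rangle.$$

Condition (RCQ) holds because the constraints are linear and finite in number. The positive last coordinates give (Q) and the Slater condition.

On $\operatorname{gph}G$ we have $\langle-w_s,y\rangle\ge\langle a_s,x\rangle$. To attain equality, solve the equations $g_t=0$, $t\in T_s$, linearly in $x$, and subtract $\lambda\|x\|\ell_s$ from the solution. For a large constant $\lambda$ this point is feasible. Thus

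$$V(x)=\min_{s\ge1}\langle a_s,x\rangle\le0,$$

and $S(x)$ contains a point of norm $O(\|x\|)$. This proves (H2). The constraints of group $0$ give $F+f\ge0$, so (10) holds.

A lower block has base $(0,-w_s)$ for some $s\ge1$. Pairing its $y$-equation with $\ell_s$ shows that its support lies in $T_s$. By independence, all $m-1$ multipliers equal $1/(m-1)$, and its value is $a_s$.

For $\rho=1$, pairing with $\ell_0$ shows in the same way that the upper block has support exactly $T_0$ and value $0$. Since $0\in\operatorname{int}\Delta$, all $n+1$ lower values must occur. Every $1$-certificate therefore has size $(n+2)(m-1)$. □

A modification keeps the product growth for all penalty parameters.

**Example 6.5** ($m\ge4$, arbitrary $\rho$). Write $y=(z,\eta)\in\mathbb R^{m-1}\times\mathbb R$. Apply Lemma 6.3 in $\mathbb R^{m-1}$ to obtain groups $v_{s,1},\dots,v_{s,m-2}$ for $1\le s\le n+1$. For each $s$ impose the $m-1$ constraints

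$$\langle a_s,x\rangle+\langle v_{s,1},z\rangle+\eta\le0,\qquad
\langle v_{s,1},z\rangle-\eta\le0,\qquad
\langle v_{s,i},z\rangle\le0\quad(i\ge2).$$

Put $w_s=2v_{s,1}+\sum_{i\ge2}v_{s,i}$, $f=\min_s\langle-w_s,z\rangle$ and $F=2\eta$. The $y$-gradients within each group are independent. As in Example 6.4, now using $(\ell_s,0)$, we obtain $V(x)=\min_s\langle a_s,x\rangle$, (H2), (RCQ) and the Slater condition. The last $m-2$ constraints of each group give $F+f\ge0$, and hence (10).

Every block has base $(0,-w_s,2\tau)$ for some $s$, where $\tau=0$ for a lower block and $\tau=1/\rho$ for the upper one. Pairing with $(\ell_s,0)$ confines it to group $s$. Its multipliers must then be $1-\tau,\ 1+\tau,\ 1,\dots,1$, and its value is $(1-\tau)a_s$.

A $\rho$-certificate thus requires $\rho\ge1$, and its upper value lies in $\operatorname{int}\Delta$. So all groups occur among its lower blocks, and its size is $(n+1)(m-1)$. □

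The last example exploits the fact that (LCQ) is only an inclusion. It does not satisfy (RCQ).

**Example 6.6** ($m\ge3$, or $m=2$ and $n\le2$). Let the unit vectors $e_1,\dots,e_m\in\mathbb R^{m-1}$ be the vertices of a regular simplex centered at $0$. Choose distinct points $z_1,\dots,z_n$ in its interior with a common norm $r>0$. The restriction on $(n,m)$ makes this possible.

Choose $\delta>0$ so that the closed balls $B(z_s,\delta)$ are disjoint and lie in the open unit ball. Put

$$q_{0,i}=e_i,\qquad q_{s,i}=z_s+\delta e_i\quad(s\ge1),\qquad \kappa=r^2+\delta^2-1.$$

Write $x=(\xi,x')\in\mathbb R\times\mathbb R^{n-1}$. In this example $a_1,\dots,a_n\in\mathbb R^{n-1}$ are affinely independent with sum zero, and $a_0=0$. With a semicolon separating the $x$-part from the $y$-part, set

$$c_{s,i}=(\|q_{s,i}\|^2-1,\ a_s;\ q_{s,i},\ 1)\quad(s\ge0),$$

$$\bar c_s=(\kappa,a_s;z_s,1),\qquad \tilde c_s=(0,0;z_s,2)\quad(s\ge1).$$

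Then $\bar c_s$ is the mean of the $c_{s,i}$, and $\tilde c_s$ is a strictly positive combination of the $c_{0,i}$. Let

$$D=\{p:\langle\bar c_s,p\rangle\le0,\ \langle\tilde c_s,p\rangle\le0,\ 1\le s\le n\},$$

and take the constraints

$$g_*(p)=\operatorname{dist}(p,D)^2,\qquad g_{s,i}(p)=\min\{\langle c_{s,i},p\rangle,0\}.$$

We have $\operatorname{gph}G=D$, $\partial g_*(0)=\{0\}$ and $\partial g_{s,i}(0)=\{0,c_{s,i}\}$. So $K(0)$ is generated by the $c_{s,i}$. It contains $N(0;D)$, which gives (LCQ), and the last coordinates give (Q). Define

$$b_s=(-\kappa,0;-z_s,-1),\qquad f(p)=\min_{s\ge1}\langle b_s,p\rangle,\qquad F(p)=\kappa\xi-y_m.$$

On $D$ we have $\langle b_s,p\rangle\ge\langle a_s,x'\rangle$, with equality when $\langle\bar c_s,p\rangle=0$. The vector $(z_s,-r^2)$ is orthogonal to $\bar c_s^{\,y}$. It has negative inner product with the $y$-part of every other normal defining $D$. As in Example 6.4, equality is therefore attained at a feasible $y$ of norm $O(\|x\|)$.

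Hence $V(x)=\min_s\langle a_s,x'\rangle\le0$, and (H2) holds. Also $\nabla F+b_s=-\tilde c_s$, so $F+f\ge0$ on $D$, which gives (10).

Consider a local $1$-certificate, and ignore terms with zero subgradient. A lower block with base $b_s$ satisfies $\sum_t\gamma_t=1$ and $\sum_t\gamma_tq_t=z_s$. The first coordinate of its value is therefore

$$\sum_t\gamma_t\big(\|q_t-z_s\|^2-\delta^2\big)\ge0.$$

Equality holds only if the block is supported in group $s$. It then uses all $m$ indices of that group and has value $(0,a_s)$.

The first coordinate of the upper value is

$$\sum_t\gamma_t\big(\|q_t\|^2-1\big)\le0.$$

Equality holds only if the upper block is supported in group $0$. It then uses all $m$ indices of that group and has value $0$.

The upper value is a convex combination of the lower values. So equality holds for the upper block and for every lower block of positive weight. Representing $0$ then requires all of $a_1,\dots,a_n$. The size is thus at least $(n+1)m$. □

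We can now state the main result. The *worst case* means the largest value of the least size of a certificate. The largest value is taken over all programs in dimensions $(n,m)$, optimal solutions and calmness constants satisfying the stated hypotheses.

**Theorem 6.7.**

(i) *Under (H1), the worst case is $(n+2)m$. It is attained by polynomial data satisfying (RCQ).*

(ii) *Under (H2), the worst case for local certificates is $\max\{(n+1)m,(n+2)(m-1)\}$, except possibly when $m=2$ and $n\ge3$. In that case it lies between $n+3$ and $2n+2$. For $m\ge n+2$, it is attained with linear $F$, concave piecewise linear $f$, and linear constraints satisfying the Slater condition.*

(iii) *Under (H2) and (C), the worst case for local certificates is $n+2m-1$. It is attained by linear data.*

(iv) *Suppose the size is also minimized over $\rho>0$. Under (H1) and (C), the worst case is $(n+1)m$. Under (H2) and (C), it is $n+m$ for local certificates. Under (H2) alone and for $m\ge4$, it is at least $(n+1)(m-1)$.*

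**Proof.** Part (i) follows from Theorem 4.1 and Example 6.1.

The upper bound in (ii) is Theorem 5.1. It is attained by Example 6.2 if $m=1$, by Example 6.6 if $m=2$ and $n\le2$, and by Example 6.4 or 6.6 if $m\ge3$. Example 6.4 attains it when $m\ge n+2$. The lower bound $n+3$ for $m=2$ comes from Example 6.2.

Parts (iii) and (iv) follow from Theorem 4.2 and Examples 6.1, 6.2 and 6.5. □

## 7. Conclusion

For a given calmness constant, we have determined how far the multiplier supports in the exact optimality systems of [8] can be reduced, apart from the inner semicontinuous case with $m=2$ and $n\ge3$. The answer is linear in the dimensions when the solution map is inner semicontinuous and the lower-level subdifferentials are convex. It is of order $nm$ if we drop the convexity or weaken inner semicontinuity to inner semicompactness.

Three questions remain open: the exact value in the exceptional case, whether (RCQ) lowers the bound of Theorem 5.1 when $2\le m<n+2$, and the exact worst case without (C) when $\rho$ is free.
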